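\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Policy Gradient Adaptive Control of Linear Time-Varying Systems:\\
A Short Proof via a Joint Sublevel Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient adaptive control (PGAC) regulates an unknown linear
time-varying (LTV) system by taking one gradient step per sample on the
linear quadratic cost of an estimated model. Zhao and D\"orfler gave
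stability and tracking certificates for this method through a chain of
perturbation estimates. In this paper, we derive these certificates from a
single descent inequality on a compact set of model--gain pairs. We assume
bounded dynamics, noise and optimal costs, a stabilizing initial gain, and
bounded probing that yields normalized persistent excitation. If the
identification error and the stepsize are small, and the drift per step is
at most a small multiple of the stepsize, then the gains are sequentially
stable, the closed loop is practically exponentially stable, and the average
optimality gap obeys the original bound with the identification error
squared. The same inequality covers piecewise-constant systems with small
jumps and a dwell time of the order of the inverse stepsize. The coupling of
drift and stepsize and the bound on the optimal costs are used in the
original proof but missing from its statement. We show that neither can be
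dropped. In particular, a scalar case study refutes the statement as printed
and shows that the linear coupling is necessary up to a constant factor.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive control; linear quadratic regulator;
time-varying systems; policy gradient.

\section{Introduction}

When a plant is unknown and keeps changing, its controller has to be revised
from the data that the loop itself produces. One approach is to redesign the
gain repeatedly, by solving data-based matrix inequalities \cite{liu} or the
linear quadratic regulator (LQR) problem of an estimated model
\cite{bartos}. Policy gradient adaptive control (PGAC) instead moves the
gain by one gradient step of the LQR cost per sample. It was developed for
time-invariant plants in \cite{pgac}. Zhao and D\"orfler \cite{zd} extended
it to linear time-varying (LTV) plants by means of a normalized
sliding-window estimator. Their main theorem concerns slowly varying
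systems, and asserts sequential stability of the gains, a practical
exponential bound on the state, and a bound on the average frozen-time
optimality gap.

The proof in \cite[Appendix C]{zd} compares the computed update with a
fictitious exact update, and estimates separately how the covariance, the
gradient and the cost react to changes of the gain and of the model. Besides
the identification bound, it takes eight lemmas and twelve auxiliary
quantities, and five of the lemmas rest on derivations in \cite{pgac}. We
know of no other proof. The later analysis \cite{bhole} concerns
time-invariant plants and makes the same comparison with an exact update.

Shorter arguments are available in neighboring problems. For a fixed plant,
the LQR cost is gradient dominated \cite{fazel} and analytic with compact
sublevel sets \cite{bu}, so that smoothness constants can be obtained by
compactness \cite{hu,shakeri}. Robustness of LQR gradient descent to
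gradient errors is studied in \cite{cui}. For drifting objectives with given
uniform smoothness and gradient dominance constants, Kim, Madden and
Dall'Anese \cite{kim} analyze inexact gradient descent by completing a
square. Finally, slow variation turns frozen-time stability into stability
\cite{desoer}, a principle that \cite{cohen} formalizes as sequential
stability. We claim none of these ideas. Our observation is that they give
the whole theorem at once if the cost is regarded as a function of the model
and the gain \emph{jointly}. Estimation error, drift and policy update are
then three small displacements from one point of one compact set.

The paper makes the following contributions, under the boundedness,
initialization and excitation assumptions of Sections~\ref{sec:problem}
and~\ref{sec:method}.
\begin{itemize}[leftmargin=*]
\item We give a short proof of all conclusions of the main theorem of
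\cite{zd}, for a small identification error $\epsilon$, a small stepsize
$\eta$, and a drift $\delta\le\nu_1\eta$. It needs no Lyapunov perturbation
bound and no exact update, and it uses no result of \cite{zd,pgac}. The bias
in the optimality gap improves from $\epsilon$ to $\epsilon^2$.
\item We obtain the certificates for piecewise-constant systems with small
jumps and dwell time at least $1/\eta$ by changing one step of that proof.
\item We show that the statement in \cite{zd} has to be corrected. It bounds
$\delta$ by a constant independent of $\eta$, and in that form it is false.
The condition $\delta=O(\eta)$, which its proof uses, is necessary. So is a
uniform bound on the optimal costs, which its proof also uses.
\end{itemize}

Section~\ref{sec:prelim} recalls the LQR cost, and
Section~\ref{sec:problem} describes the two system classes.
Section~\ref{sec:pgac} states the algorithm and its certificates.
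Section~\ref{sec:case} presents the scalar case study, and
Section~\ref{sec:concl} concludes. The proofs are in the Appendix; those of
the main theorem and its two lemmas are
Appendices~\ref{app:id}--\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product,
$\smin$ for the least singular value, and $\rho$ for the spectral radius.

\subsection{The LQR cost of a model--gain pair}

Fix weights $Q\succ0$ and $R\succ0$ of sizes $n$ and $m$. A model is a
matrix $\theta=[B,A]\in\mathbb{R}^{n\times(m+n)}$, and a gain is a matrix
$K\in\mathbb{R}^{m\times n}$. For a pair $z=(\theta,K)$, let $F=A+BK$ and
$\|z\|:=\|\theta\|+\|K\|_F$. On the open set $\Omega:=\{z:\rho(F)<1\}$, the
Lyapunov equations
\begin{equation}\label{eq:lyap}
\Sigma=I+F\Sigma F^\top,\qquad P=Q+K^\top RK+F^\top PF
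\end{equation}
have unique solutions $\Sigma(z)\succeq I$ and $P(z)\succ0$. The LQR cost is
\[
C(z):=\Tr\big((Q+K^\top RK)\Sigma\big)=\Tr P,
\]
and $C^*(\theta)$ denotes its infimum over the gains that stabilize
$\theta$. Since
$\operatorname{vec}\Sigma=(I-F\otimes F)^{-1}\operatorname{vec}I$, both
$\Sigma$ and $C$ are infinitely differentiable on $\Omega$, jointly in
$(\theta,K)$.

\subsection{The policy gradient}

The only fact that we take from the policy gradient literature is the
formula \cite[Lemma 1]{fazel}
\begin{equation}\label{eq:grad}
G(z):=\nabla_KC(z)=2E\Sigma,\qquad E:=RK+B^\top PF,\qquad z\in\Omega .
\end{equation}

\section{Problem formulations}\label{sec:problem}

This section follows the setting of \cite{zd}. The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\in\mathbb{N},
\end{equation}
where $\theta_t=[B_t,A_t]$ is unknown. Adaptation starts at time $t_0$ from
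a gain $K_{t_0}$. We write $C_t(K):=C(\theta_t,K)$ and
$C_t^*:=C^*(\theta_t)$.

\subsection{Slowly time-varying systems}

\begin{assum}[Bounded dynamics and noise]\label{as:bound}
For all $t$, $\|A_t\|\le a_m$, $\|B_t\|\le b_m$ and $\|w_t\|\le w_m$.
\end{assum}

\begin{assum}[Bounded costs]\label{as:cost}
The gain $K_{t_0}$ stabilizes $\theta_{t_0}$, and there is a constant
$\bar c$ with $C_{t_0}(K_{t_0})\le\bar c$ and $C_t^*\le\bar c$ for all
$t\ge t_0$.
\end{assum}

\begin{assum}[Slow variation]\label{as:slow}
For all $t$, $\|\theta_{t+1}-\theta_t\|\le\delta$.
\end{assum}

Assumption~\ref{as:cost} takes the place of frozen-time controllability in
\cite{zd}; see Remark~\ref{rem:cost}. Stability is understood in the
following sense, adapted in \cite{zd} from \cite{cohen}.

\begin{definition}[Sequential stability]\label{def:ss}
The gains $\{K_t\}$ are $(\kappa,\alpha)$-sequentially stable, with
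$\kappa\ge1$ and $0<\alpha\le1$, if for all $t\ge t_0$ one can write
$A_t+B_tK_t=H_tL_tH_t^{-1}$ with $H_t\succ0$ and
\begin{enumerate}[label=(\roman*),nosep]
\item $\|L_t\|\le1-\alpha$ and $\|K_t\|\le\kappa$;
\item $\|H_t\|\le\kappa$ and $\|H_t^{-1}\|\le1$;
\item $\|H_{t+1}^{-1}H_t\|\le1+\alpha/2$.
\end{enumerate}
\end{definition}

\begin{remark}[The bound on the costs]\label{rem:cost}
The constants in \cite[Appendix C]{zd} are built from $C_{t_0}(K_{t_0})$ and
$\max_tC_t^*$, and the latter is taken to be finite. Boundedness and
controllability do not ensure this, since $Q=R=A_t=1$ and
$B_t=\delta/(t+1)$ give $C_t^*\ge1/B_t$. On the other hand,
Definition~\ref{def:ss} gives $\|(A_t+B_tK_t)^j\|\le\kappa(1-\alpha)^j$, and
hence
\[
C_t^*\le C_t(K_t)\le n\big(\|Q\|+\kappa^2\|R\|\big)\kappa^2/\alpha .
\]
Thus Assumption~\ref{as:cost} holds in every instance in which the desired
conclusion does, and $(\kappa,\alpha)$ cannot be independent of $\bar c$.
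\end{remark}

\begin{problem}\label{pr:one}
Under Assumptions~\ref{as:bound}--\ref{as:slow}, find conditions under which
PGAC is sequentially stable, and bound the state and the average of
$C_t(K_t)-C_t^*$.
\end{problem}

\subsection{Piecewise-constant LTV systems}

In the second class, the model rests between its changes.

\begin{assum}[Bounded jumps and dwell time]\label{as:switch}
The model $\theta_t$ differs from $\theta_{t-1}$ only at switching instants,
any two of which are at least $\tau\ge1$ steps apart, and each jump has norm
at most $\delta$. The instants from $t_0$ on are $t_0=T_0<T_1<\cdots$.
\end{assum}

\begin{problem}
Solve Problem~\ref{pr:one} with Assumption~\ref{as:switch} in place of
Assumption~\ref{as:slow}.
\end{problem}

\section{Policy gradient adaptive control for LTV systems}\label{sec:pgac}

We first recall the method, and then give its certificates for each class.

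\subsection{The method}\label{sec:method}

Let $d_s=[u_s^\top,x_s^\top]^\top$ and $n_s=(1+\|d_s\|^2)^{1/2}$. For a
window length $L\le t_0$, let $\bar D_t$ and $\bar Y_t$ have the columns
$d_s/n_s$ and $x_{s+1}/n_s$, respectively, for $s=t-L,\dots,t-1$. The
normalized least-squares estimate is
$\hat\theta_t:=\bar Y_t\bar D_t^\dagger$. Algorithm~\ref{alg} is the method
of \cite{zd} in this notation.

\begin{algorithm}[ht]
\caption{PGAC with a sliding window \cite{zd}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Given:} $L$ samples of \eqref{eq:sys} preceding $t_0$, a gain
$K_{t_0}$, and a stepsize $\eta>0$.
\For{$t=t_0,t_0+1,\dots$}
\State Set $u_t=K_tx_t+e_t$, where $e_t$ is a probing signal, and measure
$x_{t+1}$.
\State Compute $\hat\theta_{t+1}$ and set
$K_{t+1}=K_t-\eta\,G(\hat\theta_{t+1},K_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assum}[Bounded probing and normalized excitation]\label{as:pe}
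There are $e_m,\gamma>0$ such that $\|e_t\|\le e_m$ and
$\smin(\bar D_t\bar D_t^\top/L)\ge\gamma^2$ for all $t\ge t_0$.
\end{assum}

\subsection{Certificates for slowly time-varying systems}

Two lemmas suffice. The first is the identification bound of \cite{zd},
except that we compare $\hat\theta_{t+1}$ with $\theta_t$. In this way, the
gradient step at time $t$ is an inexact step for the current cost $C_t$.

\begin{lemma}\label{lem:id}
Let Assumptions~\ref{as:bound} and~\ref{as:pe} hold. Put $N=L$ under
Assumption~\ref{as:slow}, and $N=\lceil L/\tau\rceil$ under
Assumption~\ref{as:switch}. Then, for $t\ge t_0$,
\begin{equation}\label{eq:eps}
\|\hat\theta_{t+1}-\theta_t\|\le\epsilon:=\frac{N\delta+w_m}{\gamma}.
\end{equation}
\end{lemma}

The second lemma describes the joint sublevel set
\[
\cZ:=\{(\theta,K)\in\Omega:\ \|\theta\|\le a_m+b_m,\ C(\theta,K)\le\bar c+1\},
\]
which contains $(\theta_{t_0},K_{t_0})$. Define
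\[
\kappa:=\sqrt{\frac{\bar c+1}{\min\{\smin(Q),\smin(R)\}}},\qquad
\alpha:=\frac1{2\kappa^2},\qquad \lambda:=\frac{2\smin(R)}{\kappa^2}.
\]

\begin{lemma}\label{lem:set}
There are $\ell\ge\max\{1,\lambda\}$ and $0<r\le\alpha/\ell$, depending only
on $(a_m,b_m,Q,R,\bar c)$, such that the following hold for every
$z=(\theta,K)\in\cZ$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|K\|\le\kappa$ and $I\preceq\Sigma(z)\preceq\kappa^2I$.
\item $\frac12\|G(z)\|_F^2\ge\lambda\,(C(z)-C^*(\theta))$.
\item The closed ball of radius $r$ about $z$ lies in $\Omega$. On this
ball, $\|G\|_F\le\ell$, and $C$, $G$, $\Sigma$ are $\ell$-Lipschitz, with
$G$ and $\Sigma$ measured in $\|\cdot\|_F$.
\end{enumerate}
\end{lemma}

By (a), $\kappa\ge1$, so that $r\le\alpha\le1/2$. The thresholds
\begin{equation}\label{eq:nu}
\nu_1:=\min\Big\{\frac r2,\frac{\lambda}{2\ell(1+\lambda)}\Big\},\qquad
\nu_2:=\min\Big\{r,\frac{\sqrt\lambda}{\ell}\Big\},\qquad
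\nu_3:=\frac r{2\ell}
\end{equation}
lie in $(0,1)$ and again depend only on $(a_m,b_m,Q,R,\bar c)$. We can now
state the main result.

\begin{theorem}\label{thm:slow}
Let Assumptions~\ref{as:bound}, \ref{as:cost}, \ref{as:slow}
and~\ref{as:pe} hold, and let $\epsilon=(L\delta+w_m)/\gamma$. If
\[
\delta\le\nu_1\eta,\qquad \epsilon\le\nu_2,\qquad \eta\le\nu_3,
\]
then Algorithm~\ref{alg} is well defined, its gains are
$(\kappa,\alpha)$-sequentially stable, and
\begin{equation}\label{eq:state}
\|x_t\|\le\kappa\Big(1-\frac\alpha2\Big)^{t-s}\|x_s\|
+\frac{2\kappa}{\alpha}(b_me_m+w_m),\qquad t\ge s\ge t_0 .
\end{equation}
Moreover, for every $T>t_0$,
\begin{equation}\label{eq:gap}
\frac1{T-t_0}\sum_{t=t_0}^{T-1}\big(C_t(K_t)-C_t^*\big)\le
\frac{C_{t_0}(K_{t_0})}{\lambda\eta(T-t_0)}
+\frac{\ell\delta}{\lambda\eta}+\frac{\ell^2\epsilon^2}{2\lambda}.
\end{equation}
\end{theorem}

We compare Theorem~\ref{thm:slow} with the theorem in
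\cite[Section 4.2]{zd}.

First, it contains all three conclusions of that theorem. The state bound
there is \eqref{eq:state} with $s=t_0$, and the gap bound there follows from
\eqref{eq:gap} because $\epsilon^2\le\epsilon$. Its additional stepsize
restriction of order $1/\epsilon$ is not needed.

Second, \cite{zd} asks for $\delta\le\nu_1$ where we ask for
$\delta\le\nu_1\eta$. For a fixed stepsize, these are conditions of the same
form. However, \cite{zd} allows $\eta$ to be arbitrarily small for a fixed
$\delta$, and Section~\ref{sec:case} shows that its conclusion then fails.
The proof in \cite{zd} already relies on the coupling. In the notation used
there, its lemma on the boundedness of the cost applies the inequality
\[
\frac{\eta\bar p_{10}\delta}{2\bar\mu}+\bar p_{10}\delta\le\frac{\eta}{2\bar\mu},
\qquad\text{that is,}\qquad
\delta\le\frac{\eta}{\bar p_{10}(\eta+2\bar\mu)} .
\]
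The hypothesis of that lemma is this inequality at the endpoint
$\eta=1/\bar l$ of the stepsize range, and does not imply it for smaller
$\eta$.

Finally, the proof of Theorem~\ref{thm:slow} rests on the single inequality
\[
C_{t+1}(K_{t+1})\le C_t(K_t)-\lambda\eta\big(C_t(K_t)-C_t^*\big)
+\tfrac12\eta\ell^2\epsilon^2+\ell\|\theta_{t+1}-\theta_t\|,
\]
valid whenever $(\theta_t,K_t)\in\cZ$. By induction, it keeps the pair in
$\cZ$, where sequential stability is read off from \eqref{eq:lyap}. By
summation, it gives \eqref{eq:gap}.

\subsection{Certificates for piecewise-constant LTV systems}

A dwell time allows the descent of many steps to offset one jump. Let
$M_T:=\max\{i:T_i<T\}$.

\begin{theorem}\label{thm:switch}
Let Assumptions~\ref{as:bound}, \ref{as:cost}, \ref{as:switch}
and~\ref{as:pe} hold, and let
$\epsilon=(\lceil L/\tau\rceil\delta+w_m)/\gamma$. If
\[
\delta\le\nu_1\min\{1,\eta\tau\},\qquad\epsilon\le\nu_2,\qquad\eta\le\nu_3,
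\]
then Algorithm~\ref{alg} is well defined, its gains are
$(\kappa,\alpha)$-sequentially stable, and \eqref{eq:state} holds. In
particular, for every $i$,
\begin{equation}\label{eq:interval}
\max_{T_i\le t\le T_{i+1}}\|x_t\|\le
\kappa\Big(1-\frac\alpha2\Big)^{i\tau}\|x_{T_0}\|
+\frac{2\kappa}{\alpha}(b_me_m+w_m).
\end{equation}
Moreover, \eqref{eq:gap} holds with $\ell\delta/(\lambda\eta)$ replaced by
$\ell M_T\delta/(\lambda\eta(T-t_0))$.
\end{theorem}

The conditions $\delta\le\nu_1$ and $\tau\ge1/\eta$ therefore give the three
bounds of \cite[Section 4.3]{zd}; the within-mode bound is \eqref{eq:state}
with $s=T_i$. The dwell time used in \cite[Appendix D]{zd} is also of order
$1/\eta$, although the statement there omits this dependence.

\subsection{Discussions}

Compactness makes the proof short but does not produce values of $\ell$ and
$r$. The theorems of \cite{zd} likewise assert only that their constants
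exist. Explicit estimates could be inserted into Lemma~\ref{lem:set}(c)
without changing any other step. We do not compare the sizes of the
thresholds. In particular, the jumps admitted by Theorem~\ref{thm:switch}
are small enough to preserve sequential stability across switches, whereas
the mode-by-mode argument of \cite{zd} may tolerate a numerically larger
jump.

As in \cite{zd}, Assumption~\ref{as:pe} is a hypothesis on the closed-loop
data, and we do not address the design of a probing signal that enforces it.
It enters the analysis of the gains only through \eqref{eq:eps}. Hence any
estimator with this accuracy may replace normalized least squares.

\section{A scalar case study}\label{sec:case}

This section shows that the drift must be tied to the stepsize. In the
example, there is no noise and the model estimates are exact. The only
difficulty is that the gain moves more slowly than the plant.

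\begin{proposition}\label{prop:ex}
Let $n=m=1$, $Q=R=1$, $L=t_0=2$ and $K_{t_0}=0$. For each integer $h\ge4$,
there is $\beta_h>0$ with the following property. Whenever $\tau\ge1$ is an
integer, $0<\delta\le1/h^2$ and $0<\eta\tau\le\beta_h\delta$, there are a
system with $B_t\equiv1$ and a probing signal that satisfy
Assumptions~\ref{as:bound}--\ref{as:pe} with
\[
a_m=2,\quad b_m=1,\quad w_m=0,\quad\bar c=5,\quad e_m=3,\quad
\gamma=\frac1{12h^2},
\]
and for which Algorithm~\ref{alg} is well defined, $x_{t_0}=1$, and
$\max_tx_t=h$.
\end{proposition}

Suppose that \eqref{eq:state} held with some constants $(\kappa,\alpha)$
depending only on $(a_m,b_m,Q,R,K_{t_0},\bar c)$. Choose
$h>\kappa+6\kappa/\alpha$ and $\tau=1$. As $\delta\to0$ with
$\eta\le\beta_h\delta$, the quantities $\delta$, $\eta$ and
$\epsilon=24h^2\delta$ fall below any fixed thresholds. All frozen-time
pairs are controllable, yet the state violates \eqref{eq:state}. Thus the
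main theorem of \cite{zd} is false as printed, and no version of it can
admit ratios $\delta/\eta\ge1/\beta_h$, however small $\delta$ is. Taking a
general $\tau$ shows in the same way that the condition
$\delta=O(\eta\tau)$ in Theorem~\ref{thm:switch} is necessary.

\section{Conclusions}\label{sec:concl}

We have derived the stability and tracking certificates of PGAC from one
descent inequality on a joint sublevel set of models and gains. Under
bounded costs and normalized excitation, the argument covers small drifts
and small separated jumps, provided that the stepsize keeps pace with the
plant. A scalar example shows that this proviso is necessary. It would be
useful to know when a given probing signal guarantees the excitation
condition in closed loop.

\appendix

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}

For $t-L<s\le t$, the model changes at most $N$ times between $s$ and $t$,
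so $\|\theta_s-\theta_t\|\le N\delta$. The matrix
$V:=\bar Y_{t+1}-\theta_t\bar D_{t+1}$ has the $L$ columns
$((\theta_s-\theta_t)d_s+w_s)/n_s$, each of norm at most $N\delta+w_m$. By
Assumption~\ref{as:pe}, $\bar D_{t+1}$ has full row rank and
$\|\bar D_{t+1}^\dagger\|\le1/(\gamma\sqrt L)$. Hence
$\|\hat\theta_{t+1}-\theta_t\|=\|V\bar D_{t+1}^\dagger\|
\le\sqrt L\,(N\delta+w_m)/(\gamma\sqrt L)=\epsilon$. \qed

\section{Proof of Lemma~\ref{lem:set}}\label{app:set}

(a) Since $\Sigma\succeq I$, we have
$\bar c+1\ge C(z)\ge\smin(Q)\Tr\Sigma+\smin(R)\|K\|_F^2$.

(b) This is the gradient dominance argument of \cite{fazel,bu}, included for
completeness. Let $z'=(\theta,K')\in\Omega$ with $C(z')\le C(z)$, so that
$z'\in\cZ$. Put $Y=K'-K$ and $F'=F+BY$, and evaluate $P$ and $E$ at $z$. By
\eqref{eq:lyap} and completion of the square,
\[
Q+K'^\top RK'+F'^\top PF'-P
=Y^\top E+E^\top Y+Y^\top(R+B^\top PB)Y\succeq-E^\top R^{-1}E .
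\]
Multiply by $\Sigma'=\Sigma(z')$ and take traces. As
$F'\Sigma'F'^\top-\Sigma'=-I$, the left side becomes $C(z')-C(z)$. Using (a)
for $z'$, and $\|G(z)\|_F\ge2\|E\|_F$ from \eqref{eq:grad}, we get
\[
C(z)-C(z')\le\frac{\kappa^2\|E\|_F^2}{\smin(R)}\le\frac{\|G(z)\|_F^2}{2\lambda}.
\]
Taking the supremum over $K'$ proves (b).

(c) For any sequence $z_j\in\cZ$, the sequence $(z_j,\Sigma(z_j))$ is
bounded by (a). A limit point $(z,S)$ satisfies $S\succeq I$ and
$S=I+FSF^\top$. By Lyapunov's theorem $z\in\Omega$, and by continuity
$z\in\cZ$. So $\cZ$ is compact, and for some $r_0>0$ its closed
$r_0$-neighborhood is a compact subset of $\Omega$. Choose
$\ell\ge\max\{1,\lambda\}$ that bounds $G$ and the first derivatives of $C$,
$G$, $\Sigma$ on this neighborhood, and put $r=\min\{r_0,\alpha/\ell\}$.
Balls are convex, so the mean value inequality gives (c). \qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:main}

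Write $z_t=(\theta_t,K_t)$, $c_t=C(z_t)$ and
$\delta_t=\|\theta_{t+1}-\theta_t\|$. The hypotheses and \eqref{eq:nu} give
\begin{equation}\label{eq:small}
\delta\le r/2,\qquad\epsilon\le r,\qquad\ell^2\epsilon^2\le\lambda,\qquad
\lambda\eta\le\ell\eta\le r/2<1 .
\end{equation}

\emph{Step 1: Descent.} Suppose that $z_t\in\cZ$, and let $\mathcal B$ be
the closed ball of radius $r$ about $z_t$. By Lemma~\ref{lem:id},
$(\hat\theta_{t+1},K_t)\in\mathcal B$. Hence
$\hat g:=G(\hat\theta_{t+1},K_t)$ is defined, and with $g:=G(z_t)$,
Lemma~\ref{lem:set}(c) gives $\|\hat g-g\|_F\le\ell\epsilon$ and
$\|K_{t+1}-K_t\|_F\le\eta\ell\le r/2$. Therefore $(\theta_t,K_{t+1})$ and
$z_{t+1}$ lie in $\mathcal B$ as well. Since $G$ is $\ell$-Lipschitz on
$\mathcal B$ and $\ell\eta\le1$,
\[
C_t(K_{t+1})\le c_t-\eta\langle g,\hat g\rangle+\frac\eta2\|\hat g\|_F^2
=c_t-\frac\eta2\|g\|_F^2+\frac\eta2\|\hat g-g\|_F^2 .
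\]
Lemma~\ref{lem:set}(b) and the Lipschitz bound on $C$ now yield
\begin{equation}\label{eq:key}
c_{t+1}-\ell\delta_t\ \le\ C_t(K_{t+1})\ \le\
c_t-\lambda\eta(c_t-C_t^*)+\tfrac12\eta\ell^2\epsilon^2 .
\end{equation}
As $C_t^*\le\bar c$ and $\ell^2\epsilon^2\le\lambda$, it follows that
\begin{equation}\label{eq:rec}
c_{t+1}\le(1-\lambda\eta)c_t+\lambda\eta\big(\bar c+\tfrac12\big)+\ell\delta_t .
\end{equation}

\emph{Step 2: Invariance.} The hypothesis $\delta\le\nu_1\eta$ gives
$\ell\delta_t\le\lambda\eta/2$. So $c_t\le\bar c+1$ implies
$c_{t+1}\le\bar c+1$ by \eqref{eq:rec}. Since $z_{t_0}\in\cZ$, induction
shows that the algorithm is well defined and that $z_t\in\cZ$ for all
$t\ge t_0$.

\emph{Step 3: Stability.} Let $F_t=A_t+B_tK_t$, $\Sigma_t=\Sigma(z_t)$,
$H_t=\Sigma_t^{1/2}$ and $L_t=H_t^{-1}F_tH_t$. By \eqref{eq:lyap} and
Lemma~\ref{lem:set}(a),
\[
L_tL_t^\top=I-\Sigma_t^{-1}\preceq(1-2\alpha)I\preceq(1-\alpha)^2I .
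\]
Together with Lemma~\ref{lem:set}(a), this gives (i) and (ii) of
Definition~\ref{def:ss}. Since $\|z_{t+1}-z_t\|\le r$ and $\ell r\le\alpha$,
we have $\Sigma_t\preceq\Sigma_{t+1}+\alpha I\preceq(1+\alpha)\Sigma_{t+1}$.
Thus $\|H_{t+1}^{-1}H_t\|\le\sqrt{1+\alpha}\le1+\alpha/2$, which is (iii).
Next, $y_t:=H_t^{-1}x_t$ obeys
$y_{t+1}=H_{t+1}^{-1}H_tL_ty_t+H_{t+1}^{-1}(B_te_t+w_t)$, so
\[
\|y_{t+1}\|\le(1-\alpha/2)\|y_t\|+b_me_m+w_m .
\]
Iterating from time $s$ and using $\|y_t\|\le\|x_t\|\le\kappa\|y_t\|$ proves
\eqref{eq:state}.

\emph{Step 4: Optimality gap.} Sum \eqref{eq:key} over $t_0\le t<T$, using
$C_{T-1}(K_T)\ge0$ in place of the left inequality for $t=T-1$. The costs
telescope, and
\begin{equation}\label{eq:sum}
\lambda\eta\sum_{t=t_0}^{T-1}(c_t-C_t^*)\le
c_{t_0}+\ell\sum_{t=t_0}^{T-2}\delta_t+\tfrac12(T-t_0)\eta\ell^2\epsilon^2 .
\end{equation}
Bounding $\delta_t$ by $\delta$ and dividing by $\lambda\eta(T-t_0)$ proves
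\eqref{eq:gap}. \qed

\section{Proof of Theorem~\ref{thm:switch}}

The inequalities \eqref{eq:small} still hold, so only Step 2 changes.
Suppose that $z_s\in\cZ$ for $t_0\le s\le t$. Iterating \eqref{eq:rec} from
$c_{t_0}\le\bar c$ gives
\[
c_{t+1}\le\bar c+\tfrac12+\ell\sum_{s=t_0}^t(1-\lambda\eta)^{t-s}\delta_s .
\]
The nonzero $\delta_s$ are at least $\tau$ steps apart, and
$(1-\lambda\eta)^\tau\le1/(1+\lambda\eta\tau)$. Hence the sum is at most
\[
\frac{\delta}{1-(1-\lambda\eta)^\tau}\le\delta+\frac{\delta}{\lambda\eta\tau}
\le\nu_1\Big(1+\frac1\lambda\Big)\le\frac1{2\ell},
\]
and $z_{t+1}\in\cZ$. Step 3 now applies unchanged, and \eqref{eq:interval}
follows from $T_i-T_0\ge i\tau$. In \eqref{eq:sum}, the sum of the
$\delta_t$ is at most $M_T\delta$, which gives the gap bound. \qed

\section{Proof of Proposition~\ref{prop:ex}}

For $\theta=[1,a]$ and $f=a+K\in(-1,1)$, we have
\[
C=\frac{1+K^2}{1-f^2},\qquad G=\frac{2K(1-f^2)+2f(1+K^2)}{(1-f^2)^2}.
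\]
Since $|K|\le(1+K^2)/2$, we have $fG\ge0$ whenever $|f|\ge1/2$. Let $\Gamma$
be the maximum of $|G|$ on the compact region $0\le a\le2$,
$|f|\le1-1/(2h)$, and put $\beta_h=1/(4\Gamma)$. In this region, a gradient
step moves $K$ by at most $\delta/(4\tau)$. We first construct the plant and
the gains of exact gradient descent, and then a probing signal for which
Algorithm~\ref{alg} reproduces these gains.

\emph{The plant and the gains.} Let $a_t=K_t=0$ for $t\le t_0$. For
$t\ge t_0$, let $K_{t+1}=K_t-\eta G([1,a_t],K_t)$, and write $f_t=a_t+K_t$.
The parameter $a_t$ increases by $\delta$ at each instant
$T_i=t_0+2\tau i$, $i\ge1$, up to and including the first such instant $T$
at which $f_T\ge1-1/h$. At all other times it is unchanged.

Suppose that $0\le a\le2f$ and $f<1-1/h$ at $T_i$, as is the case for $i=0$.
In the next $2\tau$ steps, $K$ moves by at most $\delta/2$ and the pair
stays in the region. So between $T_i$ and $T_{i+1}$, $f$ increases by an
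amount in $[\delta/2,3\delta/2]$ while $a$ increases by $\delta$. Hence
$0\le a\le2f$ persists, $T$ is finite, and
\[
3/4\le1-1/h\le f_T\le1-1/h+3\delta/2\le1-1/(2h).
\]
After $T$, each step moves $f$ by at most $\delta/4$, and does not increase
$|f|$ if $|f|\ge1/2$. Consequently $|f_t|\le f_T$ for all $t\ge T$, and
$f_t\ge1-1/h-h\delta/2\ge1-2/h$ for $T\le t\le T+2h$. The gain $K=-a_t$
shows that $C_t^*\le1+a_t^2\le5$, and $C_{t_0}(K_{t_0})=1$. Thus
Assumptions~\ref{as:bound}--\ref{as:switch} hold with $w_t\equiv0$.

\emph{The probing signal.} Let $x_t=1$ for even $t$ and $x_t=0$ for odd $t$,
except on $[T,T+2h-2]$, where $x_t$ climbs from $1$ to $h$ and returns to
$1$ in unit steps. This trajectory is generated by $u_t=x_{t+1}-a_tx_t$,
that is, by
\[
e_t=u_t-K_tx_t=(x_{t+1}-x_t)+(1-f_t)x_t .
\]
On that interval $0<1-f_t\le2/h$ and $x_t\le h$, and elsewhere $0<1-f_t<2$
and $x_t\le1$. Hence $|e_t|\le3$.

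\emph{Excitation and identification.} The parameter changes only at even
times $t\le T$, where $x_{t-1}=0$. So $a_{t-1}x_{t-1}=a_tx_{t-1}$ for all
$t\ge1$, and
\[
\det[d_{t-1},d_t]=x_t^2-x_{t-1}x_{t+1},
\]
which is an odd integer. Since $|u_t|\le2h$, we have $n_t^2\le6h^2$, and
therefore $|\det\bar D_t|\ge1/(6h^2)$. With $\|\bar D_t\|\le\sqrt2$, this
gives Assumption~\ref{as:pe} for $\gamma=1/(12h^2)$. Finally, both samples
in the window of $\hat\theta_{t+1}$ fit the model $[1,a_t]$ exactly, so
$\hat\theta_{t+1}=[1,a_t]$. Algorithm~\ref{alg} thus generates the gains and
the trajectory constructed above. \qed

\begin{thebibliography}{99}

\bibitem{bartos}
M.~Bartos, J.~K\"ohler, F.~D\"orfler, and M.~N. Zeilinger.
Stability of certainty-equivalent adaptive LQR for linear systems with
unknown time-varying parameters. arXiv:2511.08236, 2025.

\bibitem{bhole}
A.~Bhole, M.~Mahmoudi Filabadi, G.~Crevecoeur, and T.~Lefebvre.
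KL-regularized policy iteration for adaptive LQR: Gain updates and probing
from one policy improvement. arXiv:2611.12741, 2026.

\bibitem{bu}
J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi.
LQR through the lens of first order methods: Discrete-time case.
arXiv:1907.08921, 2019.

\bibitem{cohen}
A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar.
Online linear quadratic control.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem{cui}
L.~Cui, Z.-P. Jiang, E.~D. Sontag, and R.~D. Braatz.
Perturbed gradient descent algorithms are small-disturbance input-to-state
stable. arXiv:2507.02131, 2025.

\bibitem{desoer}
C.~A. Desoer.
Slowly varying discrete system $x_{i+1}=A_ix_i$.
\emph{Electronics Letters}, 6(11):339--340, 1970.

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi.
Global convergence of policy gradient methods for the linear quadratic
regulator. In \emph{International Conference on Machine Learning}, 2018.

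\bibitem{hu}
B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar.
Towards a theoretical foundation of policy optimization for learning control
policies. arXiv:2210.04810, 2022.

\bibitem{kim}
S.~Kim, L.~Madden, and E.~Dall'Anese.
Online stochastic gradient methods under sub-Weibull noise and the
Polyak-{\L}ojasiewicz condition. arXiv:2108.03285, 2021.

\bibitem{liu}
S.~Liu, K.~Chen, and J.~Eising.
Online data-driven adaptive control for unknown linear time-varying systems.
In \emph{IEEE Conference on Decision and Control}, 2023.

\bibitem{shakeri}
S.~Shakeri, P.~Baranyi, and M.~Mesbahi.
Hidden star-convexity in policy optimization for gain-scheduled LQR:
Extended version. arXiv:2608.02493, 2026.

\bibitem{pgac}
F.~Zhao, A.~Chiuso, and F.~D\"orfler.
Policy gradient adaptive control for the LQR: Indirect and direct
approaches. arXiv:2505.03706, 2025.

\bibitem{zd}
F.~Zhao and F.~D\"orfler.
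Adaptive linear quadratic control of unknown linear time-varying systems via
policy gradient methods. arXiv:2607.03251, July 2026.

\end{thebibliography}

\end{document}
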